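\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\sM}{\mathsf M}
\newcommand{\sE}{\mathsf E}
\newcommand{\sL}{\mathsf L}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Near-Optimal Mean-Variance Controls with a Hidden Two-time-scale Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
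\maketitle

\begin{abstract}
A hidden finite-state Markov chain with fast and slow transitions drives the interest rate, drift, and volatility of a market, and the investor observes the prices. We determine the limit of the mean-variance problem as the time scales separate. The coefficients are time independent, the volatility is nondegenerate, and portfolios are unconstrained. The fast and slow generators are arbitrary, and no stability of the filter is assumed. The limit is a hidden Markov market with at most as many states as the original chain, but in general it is not the aggregated market. A single recurrent class may split into several hidden phases, a Gaussian signal that cannot be traded may appear, and the slow transitions divide into silent and announced ones. We prove convergence of the optimal costs, and of the efficient frontiers when every expected return is attainable in the limit. From the limit problem we construct nearly optimal controls. No rate of convergence is claimed.

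\bigskip
\noindent{\bf Key Words.} Mean-variance control, hidden Markov chain, Wonham filter, two-time scale, near-optimal control, products of nonnegative matrices.

\bigskip
\noindent{\bf Brief Title.} Mean-Variance Controls with Hidden Fast Switching
\end{abstract}

\section{Introduction}

This paper is concerned with mean-variance control of a switching diffusion whose switching process is hidden and has two time scales. For an observed chain with generator $\wdt Q/\e+\wdh Q$, Yang, Yin, Wang, and Zhang \cite{YYWZ} lump each recurrent class of $\wdt Q$ into one state and use the resulting limit problem to design nearly optimal controls. They close by proposing the case of a hidden chain, in which a Wonham filter enters. We treat this case for an investor who learns about the chain from prices.

One expects the answer to be the aggregated market together with the Wonham filter of the aggregated chain. This is false in general. Prices reveal the volatility exactly, so the investor sees a function of the fast chain without noise. This observation produces three effects.

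First, the hidden states of the limit need not be the recurrent classes. An irreducible fast chain may fail to mix once its volatility path is given. It then carries a hidden \emph{phase}, which can be learned only on the slow time scale.

Second, returns are correlated with the later behavior of the volatility, and the correlation depends on the phase. This gives a Gaussian signal that can be used for learning but cannot be traded. Its covariance is that of the difference between the fast smoother and the fast filter. The traded part of the market is governed by the fast filter alone.

Finally, a slow transition may or may not leave a detectable trace in the volatility path. In the limit it is either silent, or announced together with a random likelihood matrix.

Our main result, Theorem \ref{thm:main}, shows that these effects describe the limit completely. For time-independent coefficients, nondegenerate volatility, unconstrained portfolios, and \emph{every} pair of generators $\wdt Q,\wdh Q$, the optimal cost converges to that of a hidden Markov market built from these ingredients. Controls of that market yield nearly optimal controls of the original one. Transient states and unstable filters are allowed.

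The continuous-time mean-variance problem was solved by linear-quadratic methods in \cite{ZL}, and with observed regimes in \cite{ZY}. Hidden regimes on a single time scale were studied in \cite{ESB,YYZ}. Singularly perturbed control and filtering are treated in \cite{Ku,YZ}. The closest limit theorem is that of Zhang, Yin, and Moore \cite{ZYM}, who obtain an aggregated Wonham filter for a chain observed in white noise. Reduced filters based on discrete observations or block statistics are derived in \cite{Pa,ZZ}. The information in a switching volatility is discussed in \cite{KLS}, and filters with noise-free observations in \cite{CF}. Cheng \cite{Ch} proves stability of the filter with switching volatility when all transition rates are bounded below. Without such a condition stability can fail; see \cite{Ka,BCL}, and \cite{CvH} for a characterization. To our knowledge, the limit of the control problem under continuous observation of a fast volatility that leaves the regime hidden has not been identified before, even for stable filters.

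Several tools are borrowed. We compare statistical experiments through homogeneous test functions and randomizations, following Blackwell and Le Cam \cite{LC}. Proposition \ref{prop:fast} is modeled on the factorization of idempotent measures on semigroups \cite{Ro,Mu}, and the frames appearing there are analogous to the dark subspaces of quantum trajectories \cite{MK,BPS}. We prove the version that we need.

Section \ref{sec:form} formulates the problem. Section \ref{sec:prelim} analyzes the fast observations and constructs the coefficients of the limit. Section \ref{sec:near} presents the limit problem, the controls, the proof of near optimality, and special cases. Section \ref{sec:rem} contains some closing remarks.

\section{Formulation}\label{sec:form}

Let $\wdt Q$ and $\wdh Q$ be any generators on $\M=\{1,\ldots,m\}$. Let $\alpha^\e$ be a Markov chain with a fixed initial distribution $p$ and generator
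\[
Q^\e=\e^{-1}\wdt Q+\wdh Q .
\]
With a Brownian motion $w$ independent of $\alpha^\e$, a bank account and $d$ stocks follow
\[
dx_0=r(\alpha^\e)x_0\,dt,\qquad dx_j=x_j\,[r_j(\alpha^\e)\,dt+\sigma_j(\alpha^\e)\,dw],\quad j=1,\ldots,d.
\]
We assume that $\Sigma(i)=\sigma(i)\sigma(i)^\top$ is positive definite for every $i$, where $\sigma(i)$ has rows $\sigma_j(i)$. Put $b(i)=\Sigma(i)^{-1/2}(r_j(i)-r(i))_{j\le d}\in\rr^d$.

Let $h$ be a function on $\M$ such that $r$ and $\Sigma$ are functions of $h$. The investor observes
\begin{equation}\label{obs}
Y(t)=h(\alpha^\e(t)),\qquad R(t)=\int_0^t b(\alpha^\e(s))\,ds+W(t),
\end{equation}
where $W=\int\Sigma^{-1/2}\sigma\,dw$ is a Brownian motion independent of $\alpha^\e$. For $h=(r,\Sigma)$ the augmented filtration of \eqref{obs} is that of the prices, since the bank account reveals $r$ and the quadratic covariation reveals $\Sigma$. For one-to-one $h$ the chain is observed, as in \cite{YYWZ}.

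A control $u$ is admissible if it is predictable for this filtration and $E\int_0^T|u|^2dt<\infty$. Its wealth is
\begin{equation}\label{wealth}
x^\e(t)=e^{I^\e(t)}X^\e(t),\qquad I^\e(t)=\int_0^t r(\alpha^\e)\,ds,\qquad X^\e(t)=x+\int_0^tu^\top dR .
\end{equation}
The amounts held in the stocks are $e^{I^\e}\Sigma^{-1/2}u$. The efficient frontier is
\[
\Var^\e(z)=\inf\{\Var x^\e(T): Ex^\e(T)=z\}.
\]
As usual, it is obtained from the unconstrained problems
\[
J^\e(x,\gamma,u)=E[x^\e(T)-\gamma]^2,\qquad v^\e(x,\gamma)=\inf_uJ^\e(x,\gamma,u),\qquad\gamma\in\rr .
\]
Below, $\|\cdot\|$ is the sum of the absolute entries of an array, or the total variation of a measure. Constants $C$ do not depend on $\e$ or on the mesh $\delta$ introduced later.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Laws of Matrix Families}

A \emph{family} is an integrable map $X$ from a $\sigma$-finite standard Borel measure space into the nonnegative matrices of a given size, or into pairs of such matrices. Its \emph{law} is the functional $\varphi\mapsto\int\varphi(X)$ on continuous functions that are positively homogeneous of degree one. Equivalently, it is the finite measure on the simplex $\{\|X\|=1\}$ obtained by giving $X/\|X\|$ the weight $\|X\|$. Laws of bounded mass form a weakly compact set. The product of two laws is the law of $X_1(\omega_1)X_2(\omega_2)$ under the product measure. This product is bilinear, associative, and jointly continuous. A single matrix is regarded as a family on a one-point probability space.

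\begin{lem}\label{lem:couple}
Suppose that the laws of $X_j$ on $(\Omega_j,\ell_j)$ converge to the law of $X$ on $(\Omega,\ell_\infty)$. Then there are Markov kernels $k_j$ (forward) and $\check k_j$ (reverse) such that
\[
\big\|X_j(\omega)\ell_j(d\omega)k_j(\omega,d\omega')-X(\omega')\ell_\infty(d\omega')\check k_j(\omega',d\omega)\big\|\to0 .
\]
\end{lem}

\para{Proof.} The masses converge, and the case of zero limit is trivial. Otherwise normalize $\|X_j\|\ell_j$ and $\|X\|\ell_\infty$ to probabilities. Under them $X_j/\|X_j\|$ converges in distribution to $X/\|X\|$. Couple $\omega$ and $\omega'$ so that the expected distance of these normalized matrices tends to zero, and disintegrate the coupling in both directions. \qed

\medskip
Let $Z$ be the chain with generator $\wdt Q$. A \emph{letter} $y$ is a path of $h(Z)$ over a unit interval. Define
\[
M_{ij}(y)\,\ell(dy)=P_i\big(h(Z)|_{[0,1]}\in dy,\ Z(1)=j\big).
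\]
Fix $q>\max_i|\wdh q_{ii}|$. Define $D(y)$ in the same way for the chain that makes one extra transition, with matrix $I+\wdh Q/q$, at an independent uniform time in $[0,1]$. Here $\ell$ is a finite measure dominating all these measures. For $y=(y_1,\ldots,y_N)$ put
\[
M_N(y)=M(y_1)\cdots M(y_N),\qquad D_N(y)=\sum_{j=1}^NM(y_1)\cdots D(y_j)\cdots M(y_N).
\]
The chain $\alpha^\e(\e\,\cdot)$ is $Z$ with such extra transitions, called \emph{slow events}, at Poisson rate $q\e$. Its letters and final state over $N$ steps therefore have the matrix density
\begin{equation}\label{dyson}
e^{-q\e N}\big(M_N+q\e D_N\big),
\end{equation}
up to a measure of mass at most $(q\e N)^2$ in each row. Let $\sM$ be the law of $M$.

\subsection{Types and Phases}

A \emph{frame} is a stochastic matrix with $m$ columns whose rows have disjoint supports.

\begin{prop}\label{prop:fast}
There is a finite set of types $c$, each with an integer $K_c\ge1$, a group $G_c$ of $K_c\times K_c$ permutation matrices, a probability $\nu_c$ on frames $\Phi$ with $K_c$ rows, and a law $\kappa_c$ of $m\times K_c$ matrices $F$, such that the following hold.
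\begin{itemize}
\item[\rm(a)] $L^{-1}\sum_{j=1}^L\sM^j\to\sE=\sum_c\kappa_c\nu_c$ as $L\to\infty$.
\item[\rm(b)] $g\nu_c=\nu_c$ and $\kappa_cg=\kappa_c$ for $g\in G_c$. For $\nu_c$-a.e.\ $\Phi$, the law $\Phi\kappa_{c'}$ is zero if $c'\ne c$, and is the uniform distribution on $G_c$ if $c'=c$. In particular, $\Phi\sE=\nu_c$.
\item[\rm(c)] $\nu_c\sM=\nu_c$ and $\sM\kappa_c=\kappa_c$.
\item[\rm(d)] No state is charged by two different $\nu_c$. Hence $\sum_cK_c\le m$.
\end{itemize}
\end{prop}

\para{Proof.} Every limit point $\sE$ of the averages satisfies $\sM\sE=\sE\sM=\sE$. For two limit points this gives $\sE=\sE^*\sE=\sE^*$. So the limit exists and $\sE\sE=\sE$. Its mean is $\lim_{t\to\infty}e^{t\wdt Q}$. In Steps 1--3 suppose that no state is transient, and fix a strictly positive stationary distribution $\mu$. Realize $\sE$ on the simplex, and let $(X_1,X_2)$ be governed by $\sE\otimes\sE$.

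\emph{Step 1: the shape of the matrices.} Let $\abs$ denote the entrywise absolute value. For a row vector $\xi$ we have $\abs(\xi X_1X_2)\le\abs(\xi X_1)X_2$. The sums of the entries on both sides have integral $\int\|\xi X\|\,d\sE$. Thus equality holds a.e., simultaneously for all rational $\xi$ and hence for all $\xi$. Two nonzero columns on which no linear form takes opposite signs are proportional. Consequently,
\begin{equation}\label{cols}
\text{for each $j$, the nonzero columns $k$ of $X_1$ with $X_2(k,j)>0$ are proportional.}
\end{equation}
The same argument applied to $\mu\abs(X_1X_2\xi)\le\mu X_1\abs(X_2\xi)$ shows that, for each $i$, the nonzero rows $k$ of $X_2$ with $X_1(i,k)>0$ are proportional.

Suppose that $X_1(i,k)X_2(k,j)>0$ and $(X_1X_2)(i',j)>0$. By \eqref{cols}, column $j$ of $X_1X_2$ is proportional to column $k$ of $X_1$, so $X_1(i',k)>0$. Rows $i$ and $i'$ of $X_1X_2$ are then both proportional to row $k$ of $X_2$. Since $\sE\sE=\sE$, any two rows of $\sE$-a.e.\ $X$ are proportional or have disjoint supports. Write $X=F\Phi$, where the frame $\Phi$ lists the distinct normalized nonzero rows in uniformly random order. The columns of $F$ are nonzero and have disjoint supports.

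\emph{Step 2: $\Phi_1F_2$ is zero or a multiple of a permutation matrix.} Consider the probability $\mathbb P=(\mu X_1X_2\one)\,\sE\otimes\sE$. Under it, $X_1$, $X_2$, and $X_1X_2$ have the same distribution after normalization. Their ranks therefore agree a.s., and $\Phi_1F_2$ is square and invertible. By \eqref{cols}, each of its columns has only one nonzero entry.

The bounded vector $X_1X_2\one/(\mu X_1X_2\one)$ has conditional mean $X_1\one/(\mu X_1\one)$ given $X_1$, and has the same distribution as this mean. So the two are equal. Since $F_1$ is injective, $\Phi_1F_2\one$ is proportional to $\one$. Hence $\Phi_1F_2=\lambda g$ with $\lambda>0$ and a permutation matrix $g$. Where the density of $\mathbb P$ vanishes, $X_1X_2=0$ and so $\Phi_1F_2=0$.

\emph{Step 3: the types.} Let $\mathfrak F$ be the set of frames $\Phi$ such that, for a.e.\ $(F_2,\Phi_2)$, the matrix $\Phi F_2$ is zero or of the form $\lambda g$. This set is stable under row permutations and contains a.e.\ $\Phi_1$. For $\Phi\in\mathfrak F$ we have $\Phi X_2=\lambda g\Phi_2$, with $0\le\lambda\le1$ and $\int\lambda=1$. Thus $\Pi(\Phi,\cdot)=\Phi\sE$ is a Markov kernel on $\mathfrak F$. It commutes with row permutations and satisfies $\Pi^2=\Pi$. It is also bounded by one finite measure, namely the sum over $g$ of the images of $\sE$ under $X_2\mapsto g\Phi_2$.

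Distinct ergodic probabilities of $\Pi$ are mutually singular and obey the same bound, so there are finitely many. By the ergodic theorem and $\Pi^2=\Pi$, each ergodic $\nu$ is carried by $\mathfrak F_\nu=\{\Phi:\Pi(\Phi,\cdot)=\nu\}$.

Under $\mathbb P$, the conditional distribution of $g\Phi_2$ given $\Phi_1$ is $\Pi(\Phi_1,\cdot)$. The unordered sets of rows of $\Phi_1$ and $g\Phi_2$ have the same distribution, and both frames have exchangeable rows. So the distribution of $\Phi_1$ is invariant, and a.e.\ $\Phi_1$ belongs to some $\mathfrak F_\nu$.

Row permutations act on the ergodic probabilities. Choose one, $\nu_c$, from each orbit, and let $G_c$ be its stabilizer. Reorder the factorization $X=F\Phi$ uniformly among the orders that put $\Phi$ in one of the sets $\mathfrak F_{\nu_c}$. Let $\kappa_c$ be the law of $F$ on $\{\Phi\in\mathfrak F_{\nu_c}\}$. Then $\kappa_cg=\kappa_c$ for $g\in G_c$, and the identity $X_1X_2=F_1(\Phi_1X_2)$ gives (a). If $\Phi\in\mathfrak F_{\nu_c}$ and $\Phi F_2=\lambda g\ne0$, then $g\Phi_2\in\mathfrak F_{\nu_c}$ a.e. This forces $\Phi_2\in\mathfrak F_{\nu_c}$ and $g\in G_c$. The invariance of $\kappa_c$ makes $g$ uniform, which proves (b).

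\emph{Step 4: transient states.} In general, apply Steps 1--3 to the chain on its recurrent states. After padding with zeros this gives $\sE^\circ=\sum_c\kappa_c^\circ\nu_c$. The transient columns vanish $\sE$-a.e., because their means vanish. Hence $\sE=\sE\sE=\sE\sE^\circ$, and (a) holds with $\kappa_c=\sE\kappa_c^\circ$. For $\nu_c$-a.e.\ $\Phi$ we have $\Phi\kappa_{c'}=\Phi\sE^\circ\kappa^\circ_{c'}=\nu_c\kappa^\circ_{c'}$, which gives (b).

Parts (a) and (b) imply $\nu_c\sE=\nu_c$ and $\sE\kappa_c=\kappa_c$, and hence (c). If $\nu_c$ charges the state $i$, then by (b) row $i$ of $F$ vanishes $\kappa_{c'}$-a.e.\ for all $c'\ne c$. Since $\sum_c\int F\one\,d\kappa_c=\one$, this cannot happen for two values of $c$. \qed

\medskip
The row indices $a=1,\ldots,K_c$ are the \emph{phases} of type $c$.

\subsection{Silent and Announced Transitions}

Under $\nu_c(d\Phi)\,\ell^N(dy)\,\kappa_{c'}(dF)$ consider
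\begin{equation}\label{pair}
H^0_N=\Phi M_N(y)F,\qquad H^1_N=N^{-1}\Phi D_N(y)F .
\end{equation}
These are the likelihood matrices, from phase to phase, of no slow event and of one slow event at an unknown time.

\begin{prop}\label{prop:slow}
There are nonnegative matrices $A_c$ and laws $\Lambda_{cc'}$ of $K_c\times K_{c'}$ matrices such that the law of $(H_N^0,H_N^1)$ converges to the sum of two parts. The first is present only if $c'=c$, and is the law of $(g,A_cg)$ with $g$ uniform on $G_c$. The second is the law of $(0,H)$ with $H$ governed by $\Lambda_{cc'}$. Moreover,
\begin{equation}\label{mass}
A_c\one+\sum_{c'}\int H\one\,\Lambda_{cc'}(dH)=\one .
\end{equation}
\end{prop}

\para{Proof.} Let $\varphi$ be a maximum of finitely many linear forms, and put $s_N=N\int\varphi(H^0_N,H^1_N)$. Split a word into parts of lengths $N$ and $N'$. Then
\[
(N+N')(H^0_{N+N'},H^1_{N+N'})=(N\Phi M_N,\Phi D_N)\,M_{N'}F+\Phi M_N\,(N'M_{N'}F,D_{N'}F).
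\]
Subadditivity of $\varphi$ and Proposition \ref{prop:fast}(c) give $s_{N+N'}\le s_N+s_{N'}$. Since $|s_N|\le CN$, the sequence $s_N/N$ converges. Differences of such $\varphi$ are dense in the continuous functions on the simplex. So the laws converge to a limit $\sL_{cc'}$.

The first marginal of $\sL_{cc'}$ is $\nu_c\kappa_{c'}$. Hence the part on $\{H^0\ne0\}$ vanishes for $c'\ne c$. For $c'=c$ it is the law of $(g,\xi g)$ on a probability space, with $g$ uniform on $G_c$ and $\xi$ integrable. Since $g_0\nu_c=\nu_c$, the distribution of $\xi$ is invariant under conjugation by any $g_0\in G_c$.

To see that $\xi$ is constant, take words of length $N+j+N$, with $j$ uniform on $\{1,\ldots,\lfloor\sqrt N\rfloor\}$. Up to an error $O(N^{-1/2})$ in $L^1$, the corresponding pair is
\[
\Big(\Phi M_NM_jM_NF,\ \tfrac12\Phi D_NM_jM_NF+\tfrac12\Phi M_NM_jD_NF\Big).
\]
By Proposition \ref{prop:fast}(a) and uniform continuity of products on compact sets of laws, the middle factor may be replaced by $\sum_{c''}\kappa_{c''}\nu_{c''}$. Letting $N\to\infty$ shows that $\sL_{cc'}$ is the law of
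\[
\big(H^0\wdt H^0,\ \tfrac12(H^1\wdt H^0+H^0\wdt H^1)\big)\quad\text{under}\quad\sum_{c''}\sL_{cc''}\otimes\sL_{c''c'} .
\]
On the set where the first component is nonzero, this says that $\xi$ is distributed as $(\xi+g\wdt\xi g^{-1})/2$. Here $g\wdt\xi g^{-1}$ is an independent copy of $\xi$. Iteration and the law of large numbers show that $\xi$ is a constant $A_c$. Finally, \eqref{mass} follows from $\sum_{c'}\int H_N^1\one=\one$. \qed

\medskip
By \eqref{mass}, $\|A_cg\|\le\|g\|$. So the cone $\mathcal S=\{\|H^1\|<2\|H^0\|\}$ is a continuity set of the limit, and it separates the two parts. Therefore
\begin{equation}\label{split}
\int_{\mathcal S}\|H_N^1-A_cH_N^0\|\to0,\qquad\int_{\mathcal S^c}\|H_N^0\|\to0,\qquad\text{law of }H_N^11_{\mathcal S^c}\to\Lambda_{cc'} .
\end{equation}

\subsection{The Fast Filter and the Fast Smoother}

Under $P_{c,a}$, draw $\Phi$ from $\nu_c$ and start $Z$ from its row $\Phi_a$. By Proposition \ref{prop:fast}(c), $\Phi M_N(y)$ is a.e.\ a multiple of a frame. So the distribution $P_c$ of $(\Phi,h(Z))$ does not depend on $a$. For $t\le N$, let $\beta(t)$ and $\beta^N(t)$ be the $K_c\times d$ matrices with rows
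\[
\beta_a(t)=E_{c,a}\big[b(Z(t))^\top\mid\Phi,h(Z)|_{[0,t]}\big],\qquad
\beta^N_a(t)=E_{c,a}\big[b(Z(t))^\top\mid\Phi,h(Z)|_{[0,N]}\big].
\]
Put $\eta^N=\beta^N-\beta$. Then
\begin{equation}\label{orth}
E_c\big[\eta^N(t)\mid\Phi,h(Z)|_{[0,t]}\big]=0 .
\end{equation}
Let $\eta^\infty$ be the martingale limit of $\eta^N$, and define
\begin{equation}\label{coef}
\Gamma_c=E_c\int_0^1\beta\beta^\top dt,\qquad\Delta_c=E_c\int_0^1\eta^\infty(\eta^\infty)^\top dt,\qquad\bar r_c=E_c\int_0^1r(Z)\,dt .
\end{equation}

\begin{lem}\label{lem:avg}
{\rm(a)} In $L^1(P_c)$,
\[
\frac1N\int_0^N\binom{\beta}{\eta^N}\binom{\beta}{\eta^N}^{\!\top}dt\to\diag(\Gamma_c,\Delta_c),\qquad\frac1N\int_0^Nr(Z)\,dt\to\bar r_c .
\]
Also, a.s.\ for a.e.\ $t$, we have $|\beta(t)^\top\psi|^2\le C\psi^\top\Gamma_c\psi$ for all $\psi$.

{\rm(b)} As $N\to\infty$,
\[
\sup_f E_{c,a}\Big|\frac1N\int_0^N\big(b(Z(t))^\top-\beta_a^N(t)\big)f(t)\,dt\Big|\to0 .
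\]
The supremum is over processes $|f|\le1$ determined by $\Phi$, $h(Z)|_{[0,N]}$, $Z(N)$, and an auxiliary variable that is conditionally independent of $Z$ given $\Phi$.
\end{lem}

\para{Proof.} (a) Let $\Phi^{(j)}$ be the frame proportional to $\Phi M_j(y)$. It is a stationary Markov chain, and its $j$-step distribution from $\Phi$ is $\Phi\sM^j$. The Ces\`aro averages of these distributions converge to $\Phi\sE=\nu_c$. So this chain is ergodic, and so is $(\Phi^{(j)},y_{j+1})$.

On $[j,j+1)$, the processes $\beta$ and $\eta^N$ are obtained by evaluating $\beta$ and $\eta^{N-j}$ on the shifted sequence. Hence $N^{-1}E_c\int_0^N\|\eta^N-\eta^\infty\|\,dt\to0$. The limits now follow from the ergodic theorem and \eqref{orth}. By stationarity, $\beta(t)^\top$ vanishes on the kernel of $\Gamma_c$. Since $\beta$ is bounded, the last assertion follows.

(b) Summing over the $m$ values of $Z(N)$, we may assume that $f$ does not depend on $Z(N)$. By the conditional Cauchy--Schwarz inequality, it then suffices to show that
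\begin{equation}\label{cov}
N^{-2}\int_0^N\!\!\int_0^NE_{c,a}\big\|\operatorname{Cov}\big(b(Z(s)),b(Z(t))\mid\Phi,y\big)\big\|\,ds\,dt\to0 .
\end{equation}
Let $\operatorname{dist}(B)$ be the distance from $B$ to the nonnegative matrices of rank at most one. Put
\[
\omega_k=\iint\operatorname{dist}\big(\diag(\Phi_a)M_k\big)\,d\nu_c\,d\ell^k .
\]
For the factors $F$ of $\sE$, Proposition \ref{prop:fast}(b) shows that $\diag(\Phi_a)F$ has at most one nonzero column. So $\omega_k\to0$ in the Ces\`aro sense, by Proposition \ref{prop:fast}(a).

Given $\Phi$ and $y$, the distribution of $(Z(j),Z(j+k))$ is $B/\|B\|$, where
\[
B=\diag(\Phi^{(j)}_a)\,M_k\,\diag(M_{N-j-k}\one),
\]
and $\|B\|$ is the conditional density of the letters after time $j$. The map $B\mapsto(B\one)(\one^\top B)/\|B\|$ is Lipschitz on nonnegative matrices and fixes those of rank one. Since $M_{N-j-k}\one$ has integral $\one$, the expected distance of $B/\|B\|$ from the product of its marginals is at most $C\omega_k$. By the conditional Markov property, the integrand in \eqref{cov} is at most $C\omega_k$ when $s\le j$ and $t\ge j+k$. This proves \eqref{cov}. \qed

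\section{Near-Optimal Controls}\label{sec:near}

\subsection{The Limit Problem}

The hidden chain $\theta(t)=(c(t),a(t))$ of the limit takes values in $\overline\M=\{(c,a):1\le a\le K_c\}$, which has at most $m$ elements. Realize all laws on their simplices. Initially, $\theta(0)=(c,a)$ and $(c,\pi)$ is announced, with probability $\pi_a\,(p\kappa_c)(d\pi)$. At the times of a Poisson process of rate $q$, the chain moves from $(c,a)$ in one of two ways:
\begin{itemize}
\item silently to $(c,a')$, with probability $A_c(a,a')$;
\item to $(c',a')$ with the announcement $(c',H)$, with probability $H(a,a')\Lambda_{cc'}(dH)$.
\end{itemize}
These probabilities sum to one by \eqref{mass}. Let $\Xi$ be the process of announcements. It determines $c(\cdot)$.

Regard $\Gamma_c$ and $\Delta_c$ as matrices indexed by $\overline\M$ that vanish outside the block of type $c$. Let $e_\theta$ denote a unit vector. With Brownian motions $W_1,W_2$, independent of each other and of $(\theta,\Xi)$, put
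\begin{equation}\label{limit}
dS=\Gamma_{c(t)}e_{\theta(t)}\,dt+\Gamma_{c(t)}^{1/2}dW_1,\qquad
dV=\Delta_{c(t)}e_{\theta(t)}\,dt+\Delta_{c(t)}^{1/2}dW_2 ,
\end{equation}
with $S(0)=V(0)=0$. Call this law $\bar P$. The investor observes $(\Xi,S,V)$ and trades only $S$. A control $\psi$ is admissible if it is predictable for these observations and $\bar E\int_0^T\psi^\top\Gamma_{c(t)}\psi\,dt<\infty$. Its terminal wealth is
\[
\bar x(T)=e^{\bar I}\Big(x+\int_0^T\psi^\top dS\Big),\qquad\bar I=\int_0^T\bar r_{c(t)}\,dt .
\]
Define $\bar J$, $\bar v$, and $\overline{\Var}$ as in Section \ref{sec:form}.

Let $\bar P_0$ be the law obtained by deleting the drifts in \eqref{limit}. Then $d\bar P/d\bar P_0$ equals
\[
\mathcal L=\exp\Big(\int_0^Te_\theta^\top d(S+V)-\frac12\int_0^Te_\theta^\top(\Gamma_c+\Delta_c)e_\theta\,dt\Big).
\]
Put $\bar{\mathcal L}=\bar E_0[\mathcal L\mid\Xi,S,V]$.

For a dyadic mesh $\delta=T2^{-j}$, the \emph{records} of $\Xi$ are the initial announcement $\zeta_0$ and the ordered lists $\zeta_k$ of announcements made in the cells $((k-1)\delta,k\delta]$. A control $\psi=\sum_i\psi_i1_{(t_i,t_{i+1}]}$, with finitely many $t_i>0$, is \emph{elementary} if each $\psi_i$ is a bounded Borel function of finitely many records and values of $(S,V)$, all from strictly before $t_i$, and is continuous in the values of $(S,V)$. Dyadic records generate $\Xi$. So, by the usual monotone class argument, elementary controls are dense among admissible ones, and $\bar v$ is the infimum of their costs.

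\subsection{Construction of the Controls and Main Results}

We now extract approximations of $(\Xi,S,V)$ from the actual observations. Fix a dyadic $\delta=T/n$, and put $N=\lceil\delta/\e\rceil$ and $L=\lceil\e^{-1/2}\rceil$. Each time step of length $\e$ supplies one letter of $Y$. Group the steps as
\[
\text{window }0,\ \text{block }1,\ \text{window }1,\ \ldots,\ \text{block }n,\ \text{window }n,
\]
continuing the chain beyond $T$ for convenience. Each block has $N$ steps. The window lengths are independent and uniform on $\{1,\ldots,L\}$. All random choices below use randomness independent of the market.

\begin{enumerate}
\item Let $w_k$ consist of the length and the letters of window $k$. From $w_k$ draw $(c_k,F_k,\Phi_k^+)$, using the forward kernel that Lemma \ref{lem:couple} gives for Proposition \ref{prop:fast}(a). Put $\zeta_0=(c_0,pF_0/\|pF_0\|)$, $g_0=I$, and $\Phi_1=\Phi_0^+$. From now on $\Phi_k$ denotes the frame of block $k$.
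\item For $k\ge1$, form the pair \eqref{pair} from $\Phi_k$, the letters of block $k$, and $F_k$. If $c_k=c_{k-1}$, the pair lies in $\mathcal S$, and $H^0_N=\lambda g$ with $g\in G_{c_k}$, let $\zeta_k$ be empty and put $g_k=g$. Otherwise put $g_k=I$ and $\zeta_k=(c_k,H)$, where $H$ is drawn by the forward kernel for the last limit in \eqref{split}. In both cases put $\Phi_{k+1}=g_k\Phi_k^+$.
\item On block $k$, let $\beta^\e$ and $\eta^\e$ be $\beta$ and $\eta^N$, computed from $\Phi_k$ and the letters of the block, with time rescaled by $\e$. Place them in the rows of type $c_{k-1}$. They are zero in the other rows, on windows, and wherever the conditioning has zero likelihood. Put
\[
S^\e(t)=\int_0^t\beta^\e\,dR,\qquad V^\e(t)=\int_0^t\eta^\e\,dR .
\]
\end{enumerate}
Other undefined quantities are given arbitrary fixed values. The process $\beta^\e$ is nonanticipating. The integral $V^\e$ is well defined because $\eta^\e$ is independent of $W$, and its values in a block are known when the block ends.

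Take $\delta=\delta_\e\to0$ slowly, as specified in Lemma \ref{lem:joint}. For an elementary $\psi$, let $\psi^\e$ be $\psi$ evaluated at the records $\zeta_k$ and at $(S^\e,V^\e)$. Our control is
\begin{equation}\label{control}
u^\e_\psi(t)=\beta^\e(t)^\top\psi^\e(t).
\end{equation}
It is nonanticipating for small $\e$, because the delays tend to zero. Averaging it over the auxiliary randomness gives a nonrandomized admissible control whose cost is no larger, by Jensen's inequality.

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:form}, let $\wdt Q$, $\wdh Q$, and $p$ be arbitrary. For all $x,\gamma$ and every elementary $\psi$,
\[
\lim_{\e\to0}v^\e(x,\gamma)=\bar v(x,\gamma),\qquad\lim_{\e\to0}J^\e(x,\gamma,u_\psi^\e)=\bar J(x,\gamma,\psi).
\]
Thus, if $\psi$ is $\varrho$-optimal for the limit problem, then
\[
\lim_{\e\to0}\,[J^\e(x,\gamma,u^\e_\psi)-v^\e(x,\gamma)]\le\varrho .
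\]
If $\psi=\psi_\e$ runs sufficiently slowly through a minimizing sequence, this difference tends to zero.
\end{thm}

\begin{thm}\label{thm:front}
Suppose in addition that every mean is attainable in the limit market. Then the same is true in the original market for small $\e$, and $\Var^\e(z)\to\overline{\Var}(z)$ locally uniformly in $z$. For each $z$ there are controls of the form \eqref{control} whose terminal wealth differs from the efficient terminal wealth by $o(1)$ in $L^2$.
\end{thm}

\subsection{Approximation of the Observations}

Let $\D$ be the collection of all windows, letters, and variables drawn in items 1 and 2 above. It determines $Y$, $I^\e$, $\beta^\e$, and $\eta^\e$. Write $d_0=(c_0,F_0)$, and let $d_k$ consist of $\Phi_k$, the letters of block $k$, $c_k$, and $F_k$.

We simulate $\D$ from the limit model, under a law $\wdt P$. Sample $(\theta,\Xi)$, and let $\zeta_k$ be the records of $\Xi$. Given $(\theta,\Xi)$, draw the $d_k$ independently as follows, with $c=c((k-1)\delta)$ for $k\ge1$.
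\begin{itemize}
\item Draw $d_0$ from $\|pF\|\kappa_{c_0}(dF)$, conditioned on $\zeta_0$.
\item If $\zeta_k$ is empty, draw $d_k$ from the probability $\lambda\,d\nu_c\,d\ell^N d\kappa_c$, where $H_N^0=\lambda g_k$. Then $\Phi_k$ and the letters have law $P_c$.
\item If $\zeta_k$ has one entry, draw $d_k$ by the reverse kernel for \eqref{split}. If it has more, choose a fixed $d_k$ of the appropriate types. In both cases $g_k=I$.
\end{itemize}
Finally draw $\Phi_{n+1}$ from $\nu_{c_n}$, put $\Phi_k^+=g_k^{-1}\Phi_{k+1}$, and draw each $w_k$ from $(c_k,F_k,\Phi_k^+)$ by the reverse window kernel. Let $\wdt b(t)=(\beta^\e(t)+\eta^\e(t))^\top e_{\theta((k-1)\delta)}$ on block $k$, and $\wdt b=0$ on windows.

\begin{lem}\label{lem:tv}
Fix $\delta$. Let $\wdt W$ be a Brownian motion independent of $(\theta,\Xi,\D)$. The law of $(\D,\int_0^\cdot\wdt b\,dt+\wdt W)$ under $\wdt P$ differs from the true law of $(\D,R)$ by at most $C\sqrt\delta+o(1)$ in total variation, as $\e\to0$.
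\end{lem}

\para{Proof.} \emph{Step 1: ideal windows.} Modify the true model on each window as follows. From the hidden state $i$ at its start, draw $(c,F,a)$ with probability $F(i,a)\kappa_c(dF)$. Draw $\Phi^+$ from $\nu_c$, restart the chain from row $a$ of $\Phi^+$, and draw $w$ by the reverse kernel. Call the resulting law $P^\circ$. A window contains a slow event with probability at most $q\e L$. So, by Lemma \ref{lem:couple}, the joint law of $\D$ and the hidden paths in the blocks changes by $o(1)$. Under $P^\circ$, give $R$ the drift $b^\circ$ equal to $b(\alpha^\e)$ on blocks and to zero on windows. The windows have total length $o(1)$, so by Girsanov's theorem this costs another $o(1)$.

\emph{Step 2: the phases.} Under $P^\circ$, let $\theta_k$ consist of $c_k$ and the index of the restarting row in $\Phi_{k+1}=g_k\Phi^+_k$. Since $g_k\nu_{c_k}=\nu_{c_k}$, the frame $\Phi_{k+1}$ has distribution $\nu_{c_k}$ given $(\theta_j,d_j,\zeta_j)_{j\le k}$. Thus $(\theta_k,d_k,\zeta_k)$ is a Markov sequence. By \eqref{dyson}, its transition from the phases of $c$ to those of $c'$ is, up to $O(\delta^2)$,
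\[
e^{-q\e N}(H_N^0+q\e NH_N^1)\,g_k^{-1}\,d\nu_c\,d\ell^Nd\kappa_{c'},
\]
followed by the choice of $\zeta_k$. By \eqref{split} and Lemma \ref{lem:couple}, this is within $o(1)$ of the sum of
\[
e^{-q\delta}(I+q\delta A_c)\,\lambda\,d\nu_c\,d\ell^Nd\kappa_c\qquad\text{(empty record, $c'=c$)}
\]
and $e^{-q\delta}q\delta\,H\Lambda_{cc'}(dH)$ followed by the reverse kernel. Up to $O(\delta^2)$, the same sum is the transition of $(\theta(k\delta),d_k,\zeta_k)$ under $\wdt P$. The initial laws agree, and the windows are drawn by the same kernels. Summing over the $n$ blocks, the laws of $(\D,(\theta_k)_k)$ under $P^\circ$ and of $(\D,(\theta(k\delta))_k)$ under $\wdt P$ differ by at most $C\delta+o(1)$.

\emph{Step 3: the drift.} Define $\wdt b$ under $P^\circ$ using $\theta_{k-1}$ on block $k$. It remains to compare the drifts $b^\circ$ and $\wdt b$ under $P^\circ$. Given $\D$, the two laws of $R$ have densities $E^\circ[\mathcal E(b^\circ)\mid\D]$ and $E^\circ[\mathcal E(\wdt b)\mid\D]$ with respect to Wiener measure. Here $\mathcal E(f)=\exp(\int f^\top dR-\frac12\langle f,f\rangle)$, the path $R$ is held fixed, and $\langle\cdot,\cdot\rangle$ is the product of $L^2[0,T]$.

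Let $(b^\circ_*,\wdt b_*)$ be a conditionally independent copy of $(b^\circ,\wdt b)$ given $\D$. The mean square difference of the two densities is
\begin{equation}\label{replica}
E^\circ\big[e^{\langle b^\circ,b^\circ_*\rangle}-e^{\langle\wdt b,b^\circ_*\rangle}-e^{\langle b^\circ,\wdt b_*\rangle}+e^{\langle\wdt b,\wdt b_*\rangle}\big]
\le CE^\circ\big[|\langle b^\circ-\wdt b,b^\circ_*\rangle|+|\langle b^\circ-\wdt b,\wdt b_*\rangle|\big].
\end{equation}
Split the products into blocks. The blocks containing a slow event have expected total length at most $C\delta$. Given $\theta_{k-1}=(c,a)$ and no slow event in block $k$, the frame and the path in this block have law $P_{c,a}$. The copies can be generated from $\D$ and independent randomness. In turn, $\D$ is generated from the history before the block, its frame, its letters, its final state, and independent randomness. So Lemma \ref{lem:avg}(b) applies, and each such block contributes $o(1)$. Hence \eqref{replica} is at most $C\delta+o(1)$, and the Cauchy--Schwarz inequality completes the proof. \qed

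\begin{lem}\label{lem:joint}
There are dyadic $\delta_\e\to0$, with $n^2\e L\to0$, for which $\wdt P$ can be extended to carry $(R,S,V)$ with the following properties. The process $R$ is a Brownian motion independent of $(\theta,\Xi,\D)$, and $(\theta,\Xi,S,V)$ has law $\bar P_0$. Moreover:
\begin{itemize}
\item[\rm(a)] For each $t$, the differences $S^\e(t)-S(t)$, $V^\e(t)-V(t)$, and $I^\e(T)-\bar I$ tend to zero in probability. So does the difference of the covariation matrices of $(S^\e,V^\e)$ and $(S,V)$ at time $t$.
\item[\rm(b)] The law of $(\D,R)$ under $\bar{\mathcal L}\,d\wdt P$ differs from its true law by $o(1)$ in total variation.
\end{itemize}
\end{lem}

\para{Proof.} First fix $\delta$, and adjoin an independent Brownian motion $R$. Given $(\Xi,\D)$, the increments of $(S^\e,V^\e)$ over the cells are independent centered Gaussian vectors. Call their covariances $B_k^\e$, and let $B_k$ be the integral of $\diag(\Gamma_{c(t)},\Delta_{c(t)})$ over cell $k$. Block $k$ and cell $k$ differ by a set of length $O(n\e L)$. On $\{\zeta_k\text{ empty}\}$, Lemma \ref{lem:avg}(a) gives $B_k^\e-B_k\to0$ in $L^1$. The complement has probability at most $q\delta$, and both matrices are $O(\delta)$. Hence
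\[
\sum_k\wdt E\|B_k^\e-B_k\|\le C\delta+o(1),
\]
and the same bound holds for $\wdt E|I^\e(T)-\bar I|$.

Write the increments as $(B_k^\e)^{1/2}U_k$ with independent standard normal vectors $U_k$, adding independent coordinates if $B_k^\e$ is singular. Let $(S,V)$ have the increments $B_k^{1/2}U_k$, and fill in the cells with the Gaussian bridges determined by $\Xi$. Then $(\theta,\Xi,S,V)$ has law $\bar P_0$, and $\theta$ is conditionally independent of $(\D,R,S,V)$ given $\Xi$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|^2\le C\|A-B\|$. So the differences of the two sequences of increments have total second moment at most $C\delta+o(1)$. Given $(\theta,\Xi,\D)$, they are independent and centered.

Now let $\delta_\e\to0$ so slowly that $n^2\e L$ and all the $o(1)$ terms, here and in Lemma \ref{lem:tv}, tend to zero. Increments within a cell are $O(\sqrt\delta)$ in $L^2$, so (a) follows.

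The expected time during which $\theta$ differs from its value at the start of the cell is $O(\delta)$. The same estimates therefore give $\log\mathcal E(\wdt b)-\log\mathcal L\to0$ in probability. Both densities have bounded second moments, so $\mathcal E(\wdt b)-\mathcal L\to0$ in $L^1$. By Girsanov's theorem and Lemma \ref{lem:tv}, (b) holds with $\mathcal L$ in place of $\bar{\mathcal L}$. The conditional independence of $\theta$ gives $\wdt E[\mathcal L\mid\Xi,\D,R,S,V]=\bar{\mathcal L}$, which proves (b). \qed

\subsection{Proof of Near Optimality}

In both markets the discounted wealth satisfies $dX=u^\top(\mathfrak b\,dt+dW)$ with a bounded drift $\mathfrak b$. In the limit market, $u=\Gamma_c^{1/2}\psi$ and $\mathfrak b=\Gamma_c^{1/2}e_\theta$. It\^o's formula gives
\[
EX(t)^2+\frac12E\int_t^T|u|^2ds\le EX(T)^2+C\int_t^TEX(s)^2ds .
\]
By the inequalities of Gronwall and Doob,
\begin{equation}\label{apriori}
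E\sup_{t\le T}X(t)^2+E\int_0^T|u|^2dt\le CEX(T)^2 .
\end{equation}

\begin{lem}\label{lem:bdd}
For every $\varrho>0$ there is a constant $C_\varrho$, independent of $\e$, and a $\varrho$-optimal control for $v^\e(x,\gamma)$ with $|X^\e|\le C_\varrho$. Both the control and $X^\e$ can be taken to be nonanticipating Borel functionals of $(Y,R)$, with this bound valid on every path.
\end{lem}

\para{Proof.} By density, choose a $\varrho/2$-optimal control that is bounded, piecewise constant, and Borel in the past of $(Y,R)$. Its integral is defined pathwise. By \eqref{apriori},
\[
\sum_{j\ge0}4^jP\big(\sup_t|X^\e(t)|\ge2^j\big)\le C .
\]
Among the first $k$ indices with $2^j>|x|+|\gamma|$, one has a term at most $C/k$. Stop trading when $|X^\e|$ reaches this level $2^j$. The loss changes only on the event of stopping, and there the new loss is at most $C4^j$. So the cost increases by at most $C/k$, which is below $\varrho/2$ for large $k$. \qed

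\para{Proof of Theorem \ref{thm:main}.} \emph{Upper bound.} For an elementary $\psi$, the control \eqref{control} gives
\[
X^\e(T)=x+\sum_i(\psi_i^\e)^\top\big(S^\e(t_{i+1})-S^\e(t_i)\big).
\]
Under $\wdt P$ the records in $\D$ are those of $\Xi$. By Lemma \ref{lem:joint}(a), $x^\e(T)-\bar x(T)\to0$ in probability under $\wdt P$, and hence under $\bar{\mathcal L}\,d\wdt P$. By Lemma \ref{lem:joint}(b), the true distribution of $x^\e(T)$ converges to the $\bar P$-distribution of $\bar x(T)$. The controls are uniformly bounded, so fourth moments are bounded and the costs converge. In particular, $\limsup v^\e\le\bar v$.

\emph{Lower bound.} Fix $\varrho$, take $u^\e$ and $X^\e$ from Lemma \ref{lem:bdd}, and evaluate these functionals on the space of Lemma \ref{lem:joint}. Given $(\theta,\Xi,\D)$, the process $X^\e$ is a bounded martingale. So $\wdt E\int_0^T|u^\e|^2dt\le C_\varrho^2$. By Lemma \ref{lem:joint},
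\[
J^\e(x,\gamma,u^\e)=\wdt E\big[\bar{\mathcal L}\,(e^{\bar I}X^\e(T)-\gamma)^2\big]+o(1).
\]
The variables $\wdt E[X^\e(T)\mid\Xi,S,V]$ are uniformly bounded elements of the fixed space $\mathcal H=L^2(\sigma(\Xi,S,V),\bar P_0)$. Along a subsequence realizing $\liminf v^\e$, they converge weakly to a bounded $\bar X$. Jensen's inequality and weak lower semicontinuity give
\begin{equation}\label{lower}
\liminf_{\e\to0}v^\e(x,\gamma)+\varrho\ge\bar E(e^{\bar I}\bar X-\gamma)^2 .
\end{equation}
We show that $\bar X$ is attained by trading $S$ alone.

Let $\mathcal K\subset\mathcal H$ be the closed subspace of integrals $\int_0^T\psi^\top dS$, with $\psi$ predictable for the observations and $\bar E_0\int_0^T\psi^\top\Gamma_c\psi\,dt<\infty$. Consider variables $\xi=\phi\,\mathcal Z(T)$. Here $\phi$ is a bounded function of $\Xi$, and $\mathcal Z$ is the stochastic exponential of $\int(f_1^\top dS+f_2^\top dV)$ for deterministic step functions $f_1,f_2$. Their span is dense in $\mathcal H$, since $(S,V)$ is Gaussian given $\Xi$. Let $\phi_t$ be the conditional expectation of $\phi$ given the announcements before $t$. It\^o's isometry, applied conditionally on $\Xi$, shows that the projection of $\xi$ on $\mathcal K$ is
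\[
\operatorname{Proj}\xi=\int_0^T\psi_\xi^\top dS,\qquad\psi_\xi(t)=\phi_t\,\mathcal Z(t)f_1(t).
\]

Define $\mathcal Z^\e$ in the same way from $(S^\e,V^\e)$. All its moments are bounded, and $\mathcal Z^\e(t)-\mathcal Z(t)\to0$ in $L^2$ by Lemma \ref{lem:joint}(a). It\^o's isometry, now applied conditionally on $(\Xi,\D)$, gives
\begin{equation}\label{test}
\wdt E[(X^\e(T)-x)\xi]=\wdt E\int_0^T\phi\,\mathcal Z^\e(t)\,\big(f_1^\top\beta^\e+f_2^\top\eta^\e\big)u^\e\,dt+o(1).
\end{equation}
For $t$ in cell $k$, let $\chi(t)$ be the indicator that $\zeta_k$ is empty and $t>(k-1)\delta+n\e(L+1)$. Such a $t$ lies in block $k$. We have $\wdt E\int_0^T(1-\chi)\,dt\to0$. By H\"older's inequality we may insert $\chi$ in \eqref{test}, and replace $\mathcal Z^\e(t)$ by its value at the start of block $k$, with error $o(1)$.

This value, $\chi(t)$, $u^\e(t)$, and $\beta^\e(t)$ are measurable with respect to
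\[
\mathcal G_t=\sigma\big(\zeta_0,\ldots,\zeta_k;\ d_j,w_j\ (j<k);\ \Phi_k;\ (Y,R)|_{[0,t]}\big).
\]
The construction of $\wdt P$ and \eqref{orth} give
\[
\wdt E[\phi\mid\mathcal G_t,d_k]=\wdt E[\phi\mid\zeta_0,\ldots,\zeta_k],\qquad\chi(t)\,\wdt E[\eta^\e(t)\mid\mathcal G_t]=0 .
\]
So the term containing $\eta^\e$ vanishes. Moreover, $\wdt E[\phi\mid\zeta_0,\ldots,\zeta_k]\to\phi_t$ boundedly in probability for a.e.\ $t$. Indeed, the fields $\sigma(\zeta_0,\ldots,\zeta_{k-1})$ increase to the past of $\Xi$ as the dyadic mesh shrinks, while $\zeta_k$ is known at time $t+\delta$. Therefore
\[
\wdt E[(X^\e(T)-x)\xi]=\wdt E\int_0^T\chi\,\psi_\xi^\top\beta^\e u^\e\,dt+o(1).
\]
This identity extends to linear combinations of the variables $\xi$. The last assertion of Lemma \ref{lem:avg}(a) and the Cauchy--Schwarz inequality now yield
\[
|\bar E_0[(\bar X-x)\xi]|\le CC_\varrho\Big(\bar E_0\int_0^T\psi_\xi^\top\Gamma_c\psi_\xi\,dt\Big)^{1/2}=CC_\varrho\|\operatorname{Proj}\xi\|_{\mathcal H}.
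\]
By density, the inequality between the outer terms holds for all $\xi\in\mathcal H$. Thus $\bar X-x=\int_0^T\psi^\top dS\in\mathcal K$.

The process $x+\int_0^t\psi^\top dS$ is a $\bar P_0$-martingale with bounded terminal value, so it is bounded. Under $\bar P$, It\^o's formula for its square gives, for localizing times $\tau$,
\[
\bar E\int_0^\tau\psi^\top\Gamma_c\psi\,dt\le C+C\bar E\int_0^\tau(\psi^\top\Gamma_c\psi)^{1/2}dt .
\]
Hence $\psi$ is admissible, and the right side of \eqref{lower} is at least $\bar v(x,\gamma)$. Letting $\varrho\to0$ proves $v^\e\to\bar v$. The last assertion of the theorem follows by a diagonal argument. \qed

\para{Proof of Theorem \ref{thm:front}.} In either market, \eqref{apriori} shows that the terminal wealths with $x=0$ form a closed subspace of $L^2$. Let $\mathcal P$ be the projection on its orthogonal complement, and let $e^I$ be the terminal growth factor of the bank account. The optimal terminal wealth is $x_\gamma=\gamma+\mathcal P(xe^I-\gamma)$. Hence
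\[
v(x,\gamma)=v_{11}x^2-2v_{12}x\gamma+v_{22}\gamma^2,\qquad Ex_\gamma=v_{12}x+(1-v_{22})\gamma ,
\]
with $v_{22}=E(\mathcal P1)^2$. Every mean is attainable exactly when $v_{22}<1$. In that case the efficient wealth is $x_{\gamma(z)}$ with $\gamma(z)=(z-v_{12}x)/(1-v_{22})$, and
\[
\Var(z)=v_{11}x^2-z^2+\frac{(z-v_{12}x)^2}{1-v_{22}} .
\]
The three coefficients converge by Theorem \ref{thm:main}, which proves the first assertions. The excess cost of a control equals $E(x(T)-x_\gamma)^2$, and $\gamma\mapsto x_\gamma$ is $1$-Lipschitz in $L^2$. The last assertion follows by applying Theorem \ref{thm:main} at the limit of $\gamma(z)$. \qed

\subsection{Special Cases}

We first give conditions under which aggregation has its familiar form. Let $\mu^1,\ldots,\mu^l$ be the stationary distributions of the recurrent classes of $\wdt Q$. Let $\mathbf a^1,\ldots,\mathbf a^l$ be the columns of absorption probabilities.

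\begin{thm}\label{thm:ident}
Suppose that the stationary laws of $h(Z)$ in the recurrent classes are pairwise different, and that all off-diagonal rates of $\wdt Q$ within each recurrent class are positive. Then the types are the classes and $K_c=1$. The value $\bar v$ is that of a market with observed regimes, initial distribution $(p\mathbf a^c)$, generator $(\mu^c\wdh Q\mathbf a^{c'})$, interest rate $\mu^cr$, and squared market price of risk
\begin{equation}\label{sharpe}
\Gamma_c=E\,\big|E[b(Z(0))\mid h(Z(s)),\ s\le0]\big|^2,\qquad Z\text{ stationary in class }c .
\end{equation}
\end{thm}

\para{Proof.} By Proposition \ref{prop:fast}(c), the $\nu_c$-mean of each row is a mixture of the $\mu^j$. Its observation law is the ergodic law of $h(Z)$ under $P_c$, which is the same for all rows. So $\nu_c$ charges exactly one class. The mean of $\sE$ is $\sum_j\mathbf a^j\mu^j$, so every class is charged. By Proposition \ref{prop:fast}(d) it is charged by only one type.

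Some constant letter $y$ has positive probability under $P_c$. The matrix $M(y)$ is strictly positive on the corresponding level set of $h$ within the class. Thus the rows of $\Phi M(y)$ overlap. Since this matrix is a multiple of a frame, $K_c=1$.

It follows that $\kappa_c$ has mean $\mathbf a^c$, and $H_N^1$ has mean $\mu^c(I+\wdh Q/q)\mathbf a^{c'}$. This identifies the initial distribution and the generator. Also $\mu^c\sE=\nu_c$, so $\nu_c$ is the Ces\`aro limit of the distributions of the filter started at $\mu^c$. By martingale convergence it is the distribution of the filter given the infinite past, which proves \eqref{sharpe}. In the observation filtration, $c(\cdot)$ is a Markov chain with the stated generator and $S$ has the dynamics \eqref{limit} with $\theta$ observed. Completion of squares as in \cite[Section 3]{YYWZ} therefore gives the same value with or without $V$ and the announcements that do not change the type. \qed

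\medskip
Under these conditions the limit equations of \cite{YYWZ} remain valid, provided that their coefficient $\sum_i\mu_i^c|b(i)|^2$ is replaced by \eqref{sharpe}. The next examples show that the general limit cannot be reduced to this form. In both, $d=1$ and $r=0$.

\begin{exm}\label{ex:phase}{\rm
We use the unstable filter of \cite{Ka,BCL}. Let $Z$ move from $i$ to $i+1$ on $\mathbb Z/4\mathbb Z$ at rate one. Let $\wdh Q=0$, let $p$ be uniform, and let the volatility reveal the parity $h\in\{0,1\}$. Put $b(0)=b(1)=1$ and $b(2)=b(3)=-1$.

Counting the jumps of $Y$ shows that $b(\alpha^\e(t))=\varsigma s(t)$, where $s(t)=\pm1$ is observed and $\varsigma$ is a fair sign independent of $Y$. So, for every $\e$, the investor trades $\int s\,dR$, a Brownian motion with unknown drift $\varsigma$. Its density with respect to Wiener measure is $e^{-T/2}$ times the hyperbolic cosine of the terminal value. Martingale representation and the Cauchy--Schwarz inequality give
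\begin{equation}\label{sech}
v^\e=\bar v=\frac{(x-\gamma)^2}{\Omega(T)},\qquad\Omega(T)=e^{T/2}E\frac1{\cosh W(T)} .
\end{equation}
Here $\Omega(T)>1$ by Jensen's inequality, and $\Omega(T)=1+O(T^2)$ as $T\to0$. A market with one regime has value $(x-\gamma)^2e^{-\rho T}$, and no constant $\rho$ reproduces \eqref{sech}. Thus aggregation fails although $\wdt Q$ is irreducible.
}\end{exm}

\begin{exm}{\rm
Let $\Gamma$ and $\Delta$ be any positive semidefinite $K\times K$ matrices, and let $\bar Q$ be any $K\times K$ generator. Take states $(a,y,s)$ with $1\le a\le K$, $y\in\mathbb Z/(K+2)\mathbb Z$, and $s$ a nonzero residue. Under $\wdt Q$, at rate one, $y$ moves to $y+s$ and $s$ is redrawn uniformly. Let $\wdh Q$ act on $a$ by $\bar Q$, and let the volatility reveal $h=y$. Put $b=f_a(y)+\wdt f_a(s)$. Choose the $f_a$ with Gram matrix $\Gamma$, and the $\wdt f_a$ centered with Gram matrix $\Delta$, both under the uniform distributions.

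After one observed jump, row $a$ of the frame is uniform on the states $(a,y,\cdot)$. So there is one type with $K$ phases. Since $\wdh Q$ commutes with $M$, we have $H^1_N=(I+\bar Q/q)H_N^0$. Thus all slow transitions are silent and $\theta$ has generator $\bar Q$. The value of $s$ is revealed only by the next jump, so $\beta_a=f_a(y)$ and $\eta_a^\infty=\wdt f_a(s)$. Hence \emph{every} triple $(\bar Q,\Gamma,\Delta)$ arises from a single stock.

The signal affects the value. Take $K=2$, $\bar Q=0$, uniform $p$, $x\ne\gamma$,
\[
\Gamma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Delta=k\Gamma .
\]
For $k=0$ the value is \eqref{sech}, which exceeds $e^{-T/2}(x-\gamma)^2$. For large $k$ the investor can wait a short time, read the phase from $V$ with small probability of error, and then use the full-information feedback. So the value tends to $e^{-T}(x-\gamma)^2$ as $k\to\infty$. Neither the averaged drifts nor the filtered drifts $\beta_a$ depend on $k$.
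}\end{exm}

\section{Further Remarks}\label{sec:rem}

The limit problem contains no fast variable. Its Wonham filter has $K_c$ components while the type is $c$, and it is trivial under the conditions of Theorem \ref{thm:ident}. The reduction concerns the optimization. To apply \eqref{control}, one still has to run the fast filters, and \eqref{sharpe} shows that their output matters in the limit.

The results are qualitative. The measures $\nu_c$, $\kappa_c$, and $\Lambda_{cc'}$ are obtained as limits, and the kernels and the mesh $\delta_\e$ used in the controls are not given in closed form. Rates of convergence, efficient computation of these objects, time-dependent coefficients, and portfolio constraints are not treated here.

\end{document}
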